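# Thompson Sampling for Maximin Winners Can Play the Borda Winner for a Doubly Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how long Thompson Sampling for Dueling Bandits with Maximin winners can fail on a fixed problem. Lekang and Lamperski proved that, with $A$ actions and time horizon $T$, its regret averaged over the prior is $O(A\sqrt{T\log A})$. For the uniform prior, we give a class of problems with a Condorcet winner and constant preference gaps on which, with high probability, the algorithm settles on the Borda winner instead. Its regret is then linear until time $\exp(q^{-(1-o(1))A})$, where $q$ is the probability that the Condorcet winner beats the Borda winner. The class includes a many-action version of their own Borda scenario. We also prove that the algorithm finds any Condorcet winner with a constant gap in doubly exponential time, and that the base $1/q$ is exact on an explicit subclass. Hence their bound cannot be extended to individual problems, or even to the average over problems that have a Condorcet winner.

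## 1 Introduction

In Dueling Bandits, introduced in [16], a learner repeatedly selects two of $A$ actions and sees only which one wins. Lekang and Lamperski [7] proposed a very simple Thompson Sampling method for this problem: draw two matrices of win probabilities from the posterior, and duel their Maximin winners. Using the information-theoretic method of [10], they proved the gap-free bound

$$\mathbb E[R_T]\le \frac{A}{\sqrt2}\sqrt{T\log A},\tag{1}$$

where the expectation includes the draw of the true matrix from the prior [7, Theorem 4.1]. The dependence on $T$ in their setting is now well understood. Regret $O(\sqrt{AT})$ against a Condorcet winner is attainable on every matrix [11], and their exponent $2/3$ for Borda winners is optimal [12]. It remains to ask whether their algorithm satisfies anything like (1) on a fixed matrix, as Thompson Sampling with uniform priors does in the Multi-Armed Bandit [2]. There are reasons for doubt. Wu and Liu [14] warned informally that a related algorithm, run without confidence bounds, may stay for a long time on a strong runner-up. In combinatorial and linear bandits, Thompson Sampling can fail for a time exponential in the dimension [13, 17, 5].

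We show that the failure here lasts a full exponential longer. Our main contributions are: (1) we prove that, on a class of matrices with constant gaps, the algorithm plays the Borda winner against itself for a time doubly exponential in $A$, with probability tending to one, (2) we prove a doubly exponential upper bound for every matrix with a Condorcet winner and a constant gap, and identify the top exponent exactly on a subclass, and (3) we deduce that, under the uniform prior, (1) holds only because nearly linear positive and negative regrets cancel.

## 2 Background

### 2.1 Dueling Bandits

A problem is a matrix $X\in[0,1]^{A\times A}$ with $X(i,j)+X(j,i)=1$. In round $t$ the learner selects actions $I_t,J_t$. Then $I_t$ wins with probability $X(I_t,J_t)$, independently of the past. A round with $I_t=J_t$ gives no information, and we reserve the word *duel* for rounds with $I_t\ne J_t$.

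### 2.2 Optimal Actions

A Maximin winner maximizes $\min_jX(i,j)$, and a Borda winner maximizes $\sum_jX(i,j)$. A Condorcet winner $c$ satisfies $X(c,j)>1/2$ for all $j\ne c$. When it exists, it is the only Maximin winner.

Our lower bound applies to the following matrices.

**Definition 2.1** *Let $0<\gamma\le1/4$ and $r>1/\gamma$. A matrix $X$ is a $(\gamma,r)$-trap if there are distinct actions $b,c$ such that:*

- *(C1) $X(c,j)\ge 1/2+\gamma$ for all $j\neq c$.*
- *(C2) $X(b,j)\ge X(c,b)+\gamma$ for all $j\notin\{b,c\}$.*
- *(C3) $\sum_j\lambda_j\big(X(b,j)-X(i,j)\big)\ge\gamma\sum_j\lambda_j$ for all $i\ne b$ and all $\lambda\in[1,r]^A$.*

*We write $q=X(c,b)$. For $A\ge3$, we have $1/2+\gamma\le q\le1-\gamma$.*

Thus $c$ is the Condorcet winner, and $b$ beats every other action more decisively than $c$ beats $b$. By (C3), $b$ is the Borda winner, and remains so when the opponents are reweighted by bounded factors. Section 5 gives examples.

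### 2.3 Regret

With $i^*$ the Maximin winner, we use

$$R_T=\frac12\sum_{t=1}^T\Big(X(i^*,I_t)+X(i^*,J_t)-1\Big).$$

Its expectation is the quantity bounded in (1). Every term is nonnegative if a Condorcet winner exists. Otherwise, terms can be negative.

## 3 Algorithm

### 3.1 Thompson Sampling with Maximin Winners

We study Algorithm 1 of [7] with $\mathrm{Beta}(1,1)$ priors, the family used in its experiments. We place one independent prior on each unordered pair, so that samples obey the constraint $X(i,j)+X(j,i)=1$ on which (1) relies. We call this the *uniform prior*. Let $W_{ij}$ be the number of duels that $i$ has won against $j$.

> **Algorithm 1** (from [7], with the uniform prior). For $t=1,2,\dots$:
> 1. For $i<j$, independently draw $\theta_{ij}\sim\mathrm{Beta}(W_{ij}+1,W_{ji}+1)$, and set $\theta_{ji}=1-\theta_{ij}$.
> 2. Let $I_t$ maximize $m_i=\min_{j\ne i}\theta_{ij}$.
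> 3. Select $J_t$ in the same way from an independent draw.
> 4. Observe the outcome and update $W$.

At most one $m_i$ exceeds $1/2$, so omitting the diagonal does not change the maximizer, which is almost surely unique. Given the history, $I_t$ and $J_t$ are independent with a common distribution $p_t$.

### 3.2 Behavior on a Trap

The proof follows three phases, which we first describe informally.

In the first phase, each action has met only a small fraction of the others. The probability $p_t(i)$ turns out to be nearly proportional to $A^{D_i/A}$, where $D_i$ is the number of wins of $i$ minus its number of losses. It does not matter whom $i$ has beaten. The algorithm therefore runs a self-reinforcing Borda count, and $b$ pulls ahead.

In the second phase, $b$ collects several wins against every action, while the others learn almost nothing about each other.

In the third phase, the row minimum of $b$ approaches $1-q$. The row of $c$ is still mostly unobserved, so its sampled minimum exceeds $1-q$ with probability about $q^A$. Further duels between $c$ and $b$ do not change this, because $c$ needs to meet the *other* actions. Those are selected only $e^{o(A)}\log T$ times in $T$ rounds. So $c$ meets none of them until $\log T$ is about $q^{-A}$.

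## 4 Theoretical Results

In this section, we state the lower and upper bounds and compare them with earlier work. The proofs are in the appendix. The parameters $\gamma$, $r$ and $\epsilon\in(0,1)$ are fixed. *With high probability* (w.h.p.) means with probability tending to one as $A\to\infty$, uniformly over the matrices considered. For a trap, define

$$T_-=\exp\big(q^{-(1-\epsilon)A}\big),\qquad T_+=\exp\big(q^{-(1+\epsilon)A}\big).$$

**Theorem 4.1** *Let Algorithm 1 run on a $(\gamma,r)$-trap. Then w.h.p., for all $T\le T_-$ simultaneously,*

$$\#\{t\le T:(I_t,J_t)\ne(b,b)\}=O\Big(\frac{A^2}{\log A}+\frac TA\Big).$$

*In particular, w.h.p. $R_T=(q-\tfrac12+o(1))\,T$ for all $A^2\le T\le T_-$.*

The first phase of the proof treats the algorithm as an urn with reinforcement, in the spirit of the processes surveyed in [9]. The last phase bounds the probability of one selection by that of another, an idea from [2].

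**Theorem 4.2** *Let Algorithm 1 run on any matrix satisfying (C1). Then w.h.p.,*

$$p_t(c)\ge1-1/A\qquad\text{for all }t\ge\exp\big(2^{A/\gamma}\big).$$

The proof shows that $p_t(c)$ never falls below an exponentially small level, and that every action is selected at least logarithmically often.

**Theorem 4.3** *Let Algorithm 1 run on a $(\gamma,r)$-trap with $X(c,j)\ge0.9$ for all $j\notin\{b,c\}$. Then w.h.p.,*

$$p_t(c)\ge1-1/A\qquad\text{for all }t\ge T_+.$$

The proof sharpens the lower bound on $p_t(c)$. On these matrices, Theorems 4.1 and 4.3 place the switch from $b$ to $c$ at $\log\log t=(1+o(1))A\log(1/q)$.

**Theorem 4.4** *(a) Fix $\rho<1$. Any bound $f(A)T^\rho$ on the expected or median regret of Algorithm 1, valid for all $T$ and all matrices with a Condorcet winner, must have $f(A)\ge\exp(2^{(1-o(1))A})$.*

*(b) Let $X$ be drawn from the uniform prior. For large $A$ and all $A^2\le T\le\exp(1.4^A)$,*

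$$\mathbb E\big[R_T\,\mathbf 1\{X\text{ has a Condorcet winner}\}\big]\ge10^{-A^2}\,T.$$

Both parts follow from Theorem 4.1. At $T=\lceil e^{A^3}\rceil$, part (b) says that matrices with a Condorcet winner contribute $T^{1-o(1)}$ to the left side of (1), whose right side is $T^{1/2+o(1)}$. The remaining matrices must therefore contribute $-T^{1-o(1)}$.

### 4.1 Comparison to State-of-the-Art

The closest lower bounds concern Thompson Sampling with $d$ unknown parameters. Wang and Chen [13] and Zhang and Combes [17] obtain delays exponential in $d$, and up to order $d^d$, in combinatorial bandits with uniform priors. Hamidi and Bayati [5] obtain linear regret up to time $e^{\Omega(d)}$ in linear bandits with a mismatched prior or noise. To our knowledge, all earlier delays with constant gaps and uniform priors are at most $\exp(\mathrm{poly}(d))$. Here $d=\binom A2$, and the delay is $\exp(\exp(\Theta(\sqrt d)))$. The mechanism also differs: the optimal action is selected a doubly exponential number of times during the delay, but against an opponent that reveals nothing about the rest of its row.

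In Dueling Bandits, Wu and Liu [14, Section 3.1] describe a weak Condorcet winner together with a runner-up that beats all remaining actions. They use it to motivate confidence bounds, without proving a lower bound. Our traps have that shape, as does the Borda scenario of [7]. Xu, Honda and Sugiyama [15] prove polynomial regret for Thompson Sampling with Borda winners in a different feedback model. In matrix games, Thompson Sampling can fail against a suitably chosen opponent [8], whereas playing the Nash equilibrium of a single Gaussian posterior sample gives logarithmic regret on a fixed game with a unique, pure equilibrium [1]. Bubeck and Sellke [3] showed that a Bayesian bound can hide large regrets of both signs when the prior is over arbitrary loss sequences. Theorem 4.4(b) exhibits such cancellation with independent outcomes and the uniform prior.

Traps are not hard problems in themselves. SparringExp3.P has expected regret $O(\sqrt{AT\log A})$ on all of them [7, Theorem 4.3].

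## 5 Example Scenarios

In checking (C3), the columns $b$ and $c$ can be ignored, since they carry an $O(1/A)$ fraction of the weight.

### 5.1 A Scenario with an Exact Exponent

Fix $1/2<q\le0.9$. Set $X(c,b)=q$, and set $X(c,j)=0.9$ and $X(b,j)=0.95$ for $j\notin\{b,c\}$. Choose the entries among the other actions arbitrarily in $[0.1,0.9]$, for instance according to a total order. Outside columns $b$ and $c$, row $b$ exceeds every other row by at least $0.05$. For large $A$ this is a trap with $\gamma=\min(0.04,q-1/2)$ and $r=2/\gamma$, and Theorem 4.3 applies. With $q=0.6$, the algorithm switches to the Condorcet winner at time $\exp\big((5/3)^{(1+o(1))A}\big)$.

### 5.2 The Borda Scenario

The Borda scenario of [7] starts from utilities $u(i)\in[0,3]$ with one clearly best action, and sets $X(i,j)=1/(1+e^{u(j)-u(i)})$. It then gives the second best action $b$ the entries $X(b,j)=0.95$ for $j\notin\{b,c\}$.

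Take $u(c)=3$, and space the other utilities evenly over $[0,2.5]$. We claim that this is a trap with $\gamma=0.005$ and $r=201$ for large $A$. Conditions (C1) and (C2) are immediate. For (C3) it suffices to consider $i=c$, whose row dominates all rows other than $b$. As $A\to\infty$, the average of row $c$ tends to

$$\frac{\log(1+e^3)-\log(1+e^{1/2})}{2.5}<0.83.$$

Fewer than $0.064A$ of its entries exceed $0.945$, each by less than $0.0076$. So for all $\lambda\in[1,201]^A$,

$$\frac1A\sum_j\lambda_j\big(0.945-X(c,j)\big)\ge0.115-200\cdot0.064\cdot0.0076>0.01,$$

which gives (C3). Here $1/q=1+e^{-1/2}>1.6$, so w.h.p. the regret is linear from time $A^2$ to time $\exp(1.6^A)$.

## 6 Conclusion

We have shown that Thompson Sampling with Maximin winners and the uniform prior can follow the Borda winner for a doubly exponential time, and that this order is the worst possible for a Condorcet winner with a constant gap. Its Bayesian regret bound therefore does not show that it finds the optimal action efficiently. Our results are asymptotic in $A$. The proofs require $A$ to be very large, and we make no claim about the particular simulations in [7].

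## A Theoretical Results

This appendix contains the proofs. Throughout, $A$ is sufficiently large. The constants $C$, which may change between lines, and all asymptotic notation depend only on $\gamma,r,\epsilon$. For Theorem 4.2, take $\epsilon=1/2$. Define

$$L=\log A,\qquad \zeta=\frac{\epsilon\gamma}8,\qquad n_0=\frac{2L}{\zeta^2},\qquad x_\pm=\frac{L\pm2\log L}{A}.$$

Thus $e^{-Ax_-}=L^2/A$ and $e^{-Ax_+}=1/(AL^2)$. For a trap, $q\ge1/2$ and $q^{\epsilon/2}\le1-\epsilon\gamma/2$, so

$$q^{1+\epsilon/2}\le q-2\zeta,\qquad q+2\zeta\le q^{1-\epsilon/2}.\tag{2}$$

The *state* in round $t$ is the array $W$ at the start of that round. We write $\mathbb P_t,\mathbb E_t$ for probability and expectation given the history. We usually omit $t$, writing $p_i$ for $p_t(i)$. Let $n_{ij}=W_{ij}+W_{ji}$, and let $N_i=\sum_{j\ne i}n_{ij}$ be the number of duels of $i$. For a set $S$ of actions, let $m_i^S=\min_{j\notin S\cup\{i\}}\theta_{ij}$. We generate an infinite sequence of outcomes for each pair in advance, and use its $n$th term in the $n$th duel of that pair.

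We use three standard inequalities.

- *Freedman's inequality* [4]. A martingale starting at zero, with increments bounded by $B$ and total conditional variance at most $V$, ever leaves $[-a,a]$ with probability at most $2\exp(-a^2/(2V+2Ba))$.
- *Doob's inequality.* If the expected sum of the squared increments of an adapted process is $O(A)$, then w.h.p. its martingale part stays within $A^{2/3}$ of zero.
- *Harris's inequality.* Two bounded nonincreasing functions of independent random variables have nonnegative covariance.

### A.1 Auxiliary Lemmas

**Lemma A.1.** *Let $\theta\sim\mathrm{Beta}(w+1,l+1)$, $n=w+l$, and $G_{w,l}(x)=\mathbb P(\theta>x)$ for $0<x<1$.*

*(i) The hazard rate $-G_{w,l}'/G_{w,l}$ is at most $(l+1)/(1-x)$. Hence $G_{w,l}(x)\ge(1-x)^{l+1}$ and, by symmetry, $\mathbb P(\theta\le x)\ge x^{w+1}$.*

*(ii) $\mathbb P(\theta\le x)\le\binom{n+1}{w+1}x^{w+1}$.*

*(iii) If $w\ge(x+\zeta)n$, then $\mathbb P(\theta\le x)\le e^{-2\zeta^2n}$.*

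*(iv) If $x\le1/2$, then $G_{w,l}(x)\ge(1-x)^{1+\max(l-w,0)}$.*

**Proof.** Part (i) follows from $\int_x^1y^w(1-y)^l\,dy\ge x^w(1-x)^{l+1}/(l+1)$. The identity $G_{w,l}(x)=\mathbb P(\mathrm{Bin}(n+1,x)\le w)$ gives (ii) by a union bound and (iii) by Hoeffding's inequality. It also gives $G_{w+1,l}\ge G_{w,l}$ and $G_{w,l+1}\ge(1-x)G_{w,l}$, which reduces (iv) to the case $w=l$. In that case the distribution function is convex on $[0,1/2]$ and equals $x$ at both endpoints, so it is at most $x$. ∎

An action with $m_j>1/2$ is selected. So (i) implies, in every state,

$$p_j\ge2^{-A-N_j}.\tag{3}$$

**Lemma A.2.** *Let $\chi_t\in\{0,1\}$ be determined by the end of round $t$. With probability at least $1-2e^{-L^2}$, for all $T$,*

$$\frac12\sum_{t\le T}\mathbb E_t\chi_t-L^2\ \le\ \sum_{t\le T}\chi_t\ \le\ 2\sum_{t\le T}\mathbb E_t\chi_t+L^2.$$

**Proof.** Both $\exp\sum_t(\chi_t-2\mathbb E_t\chi_t)$ and $\exp\sum_t(\frac12\mathbb E_t\chi_t-\chi_t)$ are nonnegative supermartingales starting at one. Each ever exceeds $e^{L^2}$ with probability at most $e^{-L^2}$. ∎

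We apply Lemma A.2 to $O(A)$ sequences in total, so w.h.p. all of its applications hold together.

**Lemma A.3.** *In every state, $\mathbb P_t(\max_im_i\le x)\le\exp\big(-\sum_i\mathbb P_t(m_i>x)\big)$.*

**Proof.** This is a case of negative association [6]. Given all entries except $\theta_{ij}$ and $\theta_{ji}=1-\theta_{ij}$, the product $\prod_k\mathbf 1\{m_k\le x\}$ has the form $f(\theta_{ij})g(\theta_{ji})$ with $f,g$ nonnegative and nonincreasing. These two factors have nonpositive covariance, so replacing $\theta_{ji}$ by an independent copy cannot decrease the expectation. Doing this for each pair in turn makes the rows independent. The probability is therefore at most $\prod_i(1-\mathbb P_t(m_i>x))$. ∎

Call a state *accurate* if $W_{ij}\ge(X(i,j)-\zeta)n_{ij}$ whenever $n_{ij}\ge n_0$. By Hoeffding's inequality, all states are accurate except with probability $A^2\sum_{n\ge n_0}e^{-2\zeta^2n}=O(A^{-2})$. In an accurate state, Lemma A.1(iii) gives

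$$\mathbb P_t\big(\theta_{ij}\le X(i,j)-2\zeta\big)\le e^{-2\zeta^2n_{ij}}\le A^{-4}\qquad\text{if }n_{ij}\ge n_0.\tag{4}$$

### A.2 Proof of Theorem 4.1

Call every action other than $b$ *ordinary*. This includes $c$. For ordinary $j$, write $n_j=n_{bj}$ and $w_j=W_{bj}$. Since $X(b,j)\ge\gamma$, an accurate state has $(n_j+1)/(w_j+1)=O(L)$. Together with Lemma A.1(ii) and $\binom nk\le(en/k)^k$, this gives

$$n_j+1\le L^2(w_j+1),\qquad \mathbb P_t(\theta_{bj}\le x)\le(L^2x)^{w_j+1}.\tag{5}$$

#### Phase 1: the Borda winner pulls ahead

Let $D_i=\sum_{j\ne i}(W_{ij}-W_{ji})$. Let $Q_i=\sum_{j\ne i}\max(n_{ij}-1,0)$, the number of duels of $i$ against an opponent it had already met. Define

$$\kappa=L/A,\qquad y_i=\kappa D_i,\qquad z_i=e^{-y_i},\qquad Z=\sum_ie^{y_i},\qquad Y=L^{1/4},\qquad C_1=3/\gamma^2.$$

Call a state *balanced* if the following hold.

- (B1) $y_b\le Y$.
- (B2) $z_i\le2/\gamma$ for all $i$, and $\gamma\le z_i\le rz_j$ for all ordinary $i,j$.
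- (B3) $N_i\le C_1A/L$ for ordinary $i$, $N_b\le A/L^{2/3}$, and $Q_i\le A/L^{5/4}$ for all $i$.

A balanced state has $Z=\Theta(A)$ and $e^{y_b}=A^{o(1)}$.

**Lemma A.4.** *In balanced states, $p_i=(1+o(1))\,e^{y_i}/Z$, uniformly in $i$ and the state.*

**Proof.** Let $S_i(x)=\mathbb P_t(m_i>x)=\prod_{j\ne i}G_{W_{ij},W_{ji}}(x)$, and take $x\in[x_-,x_+]$. A factor equals $1-x$ after no duel, $1-x^2$ after a single win, and $(1-x)^2$ after a single loss. After $n\ge2$ duels, its logarithm is $O((n-1)x)$ by Lemma A.1(i). Hence every factor is $1-o(1)$, and

$$\log S_i(x)=-x(A-D_i)+O\big(x(Q_i+1)+Ax^2\big)=y_i-Ax+o(1).\tag{6}$$

The last step uses (B3) and $xD_i=y_i(1+O(L^{-1}\log L))$. In particular, $S_i(x)\le A^{-1+o(1)}$.

The hazard rate of $m_i$ is the sum of the hazard rates of its entries. By Lemma A.1(i), it lies between $(A-1-N_i)/(1-x)$ and $(A-1+N_i)/(1-x)$. So the density of $m_i$ at $x$ is $(1+o(1))Ae^{y_i-Ax}$.

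Next we show that the chance of being selected, given $m_i=x$, is nearly the same for all $i$. Define

$$F(x)=\mathbb P_t\big(\max_jm_j\le x\big),\qquad F_i(x)=\mathbb P_t\big(\max_{j\ne i}m_j\le x\ \big|\ m_i=x\big).$$

The event $B_i=\{\max_{j\ne i}m_j^{\{i\}}\le x\}$ is independent of row $i$ and implies $\max_{j\ne i}m_j\le x$. If the latter holds and $B_i$ fails, then some $j\neq i$ has both $m_j^{\{i\}}>x$ and $\theta_{ji}\le x$. The first of these events is independent of row $i$, and has probability at most $2S_j(x)\le A^{-1+o(1)}$. For the second,

$$\sum_{j\ne i}\mathbb P_t(\theta_{ji}\le x)\le\sum_{j\ne i}(n_{ij}+1)x\le2Ax.$$

Given $m_i=x$, this sum is at most $4Ax$. Indeed, given also the position $k$ of the minimum, we have $\theta_{ki}=1-x>x$, and each other entry of row $i$ is conditioned only on exceeding $x$, which has probability at least $1/2$. Using also $S_i(x)\le A^{-1+o(1)}$, both $F_i(x)$ and $F(x)$ are therefore within $O(A^{-1/2})$ of $\mathbb P_t(B_i)$.

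Now $p_i$ is the integral of $F_i$ against the density of $m_i$. Values below $x_-$ contribute at most $F(x_-)\le e^{-L^2/C}$, by Lemma A.3 and (6). Values above $x_+$ contribute at most $S_i(x_+)=o(e^{y_i}/A)$. Since $\int_{x_-}^{x_+}Ae^{-Ax}dx\le L^2/A$, we obtain

$$p_i=(1+o(1))\,e^{y_i}\,\Gamma+o(e^{y_i}/A),\qquad\Gamma=\int_{x_-}^{x_+}Ae^{-Ax}F(x)\,dx.$$

Summing over $i$ and using $Z=\Theta(A)$ gives $\Gamma=(1+o(1))/Z$. ∎

Define a clock by $s_1=0$ and $s_{t+1}=s_t+2\kappa/Z_t$. Let $\sigma_1$ be the first round in which the state is not balanced or $s_t>1/\gamma$. Since $Z=\Theta(A)$ before then, $\sigma_1=O(A^2/L)$.

**Lemma A.5.** *W.h.p., the state in round $\sigma_1$ satisfies (B3) and $D_b>A/L^{3/4}$.*

**Proof.** We show that only (B1) can fail at $\sigma_1$. For $t<\sigma_1$, let $\mu_i=\sum_jp_j(2X(i,j)-1)\in[-1,1]$. By Lemma A.4 and (B2), we have $p_b=A^{-1+o(1)}$, and $p$ is within $o(1)$ in total variation of a normalized vector from $[1,r]^A$. Therefore

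$$\mu_b\ge\mu_i+2\gamma-o(1)\quad(i\ne b),\qquad\mu_b\ge2\gamma-o(1).\tag{7}$$

The first inequality is (C3). The second follows from the first and $\sum_ip_i\mu_i=0$.

Write $\Delta$ for the change in one round. The count $D_i$ moves by $\pm1$ with probability $2p_i(1-p_i)$, and $\mathbb E_t\Delta D_i=2p_i\mu_i$. Lemma A.4 gives $2\kappa p_iz_i=(1+o(1))\Delta s$, so

$$\mathbb E_t\Delta z_i=-2\kappa p_iz_i\big(\mu_i+O(\kappa)\big)=-(\mu_i+o(1))\,\Delta s.$$

Also $|\Delta z_i|=O(\kappa)$ and $\mathbb E_t(\Delta z_i)^2=O(\kappa\,\Delta s)$. The total conditional variance up to $\sigma_1$ is thus $O(\kappa)$. By Freedman's inequality and a union bound, w.h.p. the martingale parts of all the $z_i$ stay within $A^{-1/4}$ of zero. Summing the drifts and using (7), in round $\sigma_1$ we have

$$|z_i-1|\le s+o(1)\ \ (\text{all }i),\qquad z_b\le1-2\gamma s+o(1),\qquad z_i\ge z_b+2\gamma s-o(1)\ \ (i\ne b).$$

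As $z_b>0$, we get $s\le1/(2\gamma)+o(1)$, so the clock has not run out. Put $\bar s=\max(1,s)$. Every $i$ has $z_i\le2\bar s+o(1)\le1/\gamma+o(1)$. Every ordinary $i$ has

$$z_i\ge\max(1-s,0)+2\gamma s-o(1)\ge2\gamma\bar s-o(1).$$

Since $r>1/\gamma$, (B2) holds at $\sigma_1$.

It remains to check the three parts of (B3). For ordinary $i$,

$$\sum_{t<\sigma_1}2p_i\le(1+o(1))\frac{s}{\gamma\kappa}\le\frac{A}{\gamma^2L},$$

so Lemma A.2 gives $N_i\le C_1A/L$.

By (7), $D_b-\gamma N_b$ is a submartingale up to $\sigma_1$. It moves at most $A$ times, by at most $2$ each time. Doob's inequality gives $\gamma N_b\le D_b+A^{2/3}$ w.h.p. Since $D_b\le Y/\kappa+1$, we get $N_b=O(A/L^{3/4})$.

Finally, in a round $t<\sigma_1$, action $i$ has a duel with probability at least $p_i$. It meets a previous opponent with probability at most $2p_i(CN_i/A+p_b)\le CL^{-2/3}p_i$. Lemma A.2 gives first $\sum_{t<\sigma_1}p_i=O(A/L^{2/3})$, and then $Q_i=O(A/L^{4/3})$.

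So (B3) holds at $\sigma_1$ and (B1) fails, which means $D_b>Y/\kappa=A/L^{3/4}$. ∎

#### Phase 2: the Borda winner collects wins against everyone

Let $\eta=2C_1/L$. Call a state *sparse* if each ordinary action has had at most $\eta A-3$ duels with other ordinary actions. In a sparse state, for ordinary $j$ and $S=\{b\}$ or $S=\{b,k\}$,

$$(1-x)^{(1+\eta)A}\le\mathbb P_t(m_j^S>x)\le(1-x)^{(1-\eta)A}.\tag{8}$$

The lower bound is Lemma A.1(i). The upper bound uses only the entries that have never been observed. Put $x_0=34L/A$. For $x\le x_0$, both sides of (8) are $\Theta(e^{-Ax})$.

Let $\bar m=\max(m_b,x_+)$, and fix an ordinary $k$. By (8) and a union bound, with probability at least $1/2$ every ordinary $j\ne k$ has $m_j^{\{b,k\}}\le x_+$. This event, the variable $m_k^{\{b\}}$, and row $b$ are independent. On this event, $k$ is selected whenever $m_k^{\{b\}}>\bar m$ and $\theta_{kb}>\bar m$. Similarly, $b$ is selected if $m_b>x_+$ and all $m_j^{\{b\}}\le x_+$. So in a sparse state,

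$$p_k\ge\tfrac12\,\mathbb E_t\Big[(1-\bar m)^{(1+\eta)A}\,\mathbf 1\{\theta_{bk}<1-\bar m\}\Big],\qquad p_b\ge\tfrac12\,\mathbb P_t(m_b>x_+).\tag{9}$$

Call an ordinary action $k$ *unfinished* if $w_k<32$. Define

$$\Phi=\sum_{j\notin\{b,c\}}(n_j+1)\,\mathbf 1\{w_j=0\}.$$

Let $\sigma_2$ be the first round $t\ge\sigma_1$ in which one of the following fails:

- the state is accurate and sparse;
- $\Phi\le A-\frac12A/L^{3/4}$;
- $N_b\le AL^8$;
- some action is unfinished.

**Lemma A.6.** *W.h.p., $\sigma_2\le A^{37}$, and the state in round $\sigma_2$ is sparse with no unfinished action. Moreover, $O(A^2/L)$ rounds before $\sigma_2$ have $(I_t,J_t)\ne(b,b)$.*

**Proof.** We first claim that, for $\sigma_1\le t<\sigma_2$, every ordinary $j$ and every unfinished $k$,

$$p_j\le CL^4p_k,\qquad p_j\le L^{-11}p_b,\qquad p_bp_k\ge A^{-35}/C.\tag{10}$$

Let $\Psi=\mathbb E_t[e^{-A\bar m}\mathbf 1\{\bar m\le x_0\}]$. Lemma A.1(i) gives $\mathbb P_t(\theta_{bk}\le x_+)\ge A^{-32}$, and on this event $\bar m=x_+$. Hence

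$$A^{-34}\le\Psi\le1/(AL^2).$$

At least $A/2$ ordinary actions $i$ have $n_i\le4L^8$. By (8) and Lemma A.1(i), each of them has $\mathbb P_t(m_i>x_-)\ge L^2/(CA)$. Lemma A.3 then gives $\mathbb P_t(\max_im_i\le x_-)\le e^{-L^2/C}$. Outside that event, selecting $j$ requires $m_j^{\{b\}}\ge\max(m_b,x_-)$. We have $\max(m_b,x_-)\ge\bar m-(x_+-x_-)$ and $e^{A(x_+-x_-)}=L^4$. Applying (8) separately on $\{m_b\le x_0\}$ and $\{m_b>x_0\}$ yields

$$p_j\le CL^4\Psi+Ce^{-Ax_0}+e^{-L^2/C}\le CL^4\Psi\le CL^2/A.$$

In the other direction, (9), Harris's inequality for row $b$, and $\mathbb P_t(\theta_{bk}<1/2)\ge2^{-32}$ give

$$p_k\ge\frac1C\,\mathbb E_t\Big[e^{-A\bar m}\,\mathbf 1\{\bar m\le x_0\}\,\mathbf 1\{\theta_{bk}<1/2\}\Big]\ge\frac\Psi C.$$

To bound $p_b$, consider the factors of $\mathbb P_t(m_b>x_+)$. Those with $j\ne c$ and $w_j=0$ have product $(1-x_+)^\Phi$. By (5), the rest have product at least $1-L^2x_+-A(L^2x_+)^2=1-o(1)$. Since $\Phi x_+\le Ax_+-Y/2$, (9) gives

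$$p_b\ge\frac{e^{Y/2}}{3AL^2}.$$

As $e^{Y/2}$ grows faster than any power of $L$, these estimates prove (10).

Next we show that $\Phi$ stays small. A term of $\Phi$ equals $1$ after no duel, $0$ after a single win, and $2$ after a single loss. So in round $\sigma_1$, by Lemma A.5,

$$\Phi=A-D_b+O(Q_b+1)\le A-\tfrac34A/L^{3/4}.$$

In a further duel, a nonzero term $n+1$ becomes $n+2$ with probability $1-X(b,j)\le1/2$, and otherwise becomes zero. Thus $\Phi$ is a supermartingale. The expected sum of its squared increments, over the whole run, is at most $A\sum_{n\ge0}(n+1)^22^{-n}=O(A)$. By Doob's inequality, w.h.p. it never rises by more than $2A^{2/3}$ between two rounds. So the condition on $\Phi$ holds at all times from $\sigma_1$ on.

Now let $\beta_t=2p_b(1-p_b)$ be the probability that $b$ has a duel, and let $\Sigma=\sum_{\sigma_1\le t<\sigma_2}\beta_t$. Lemma A.2 gives $\Sigma\le3AL^8$. Since $\beta_t\ge A^{-35}/C$, this implies $\sigma_2\le A^{37}$.

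By (10), an ordinary $j$ is paired with an ordinary action, possibly itself, with probability at most $2p_j(1-p_b)\le L^{-11}\beta_t$. By Lemma A.2, this happens $O(A/L^3)$ times during the phase. Together with (B3) at $\sigma_1$, this shows that the state at $\sigma_2$ is sparse. It also bounds the number of rounds before $\sigma_2$ with $(I_t,J_t)\ne(b,b)$ by

$$\sigma_1+O(A^2/L^3)+AL^8+1=O(A^2/L).$$

Finally, suppose that $k$ is unfinished at $\sigma_2$. Since w.h.p. all states are accurate, the phase must have ended with $N_b>AL^8$. Lemma A.2 then gives $\Sigma\ge AL^8/3$. Throughout the phase, $b$ met $k$ with probability $2p_bp_k\ge\beta_t/(CAL^4)$, by (10). So Lemma A.2 gives $n_k\ge L^4/C-L^2$. This contradicts the bound $n_k\le32L^2$ from (5). ∎

#### Phase 3: the ordinary actions stop meeting

If the state at $\sigma_2$ is not sparse or has an unfinished action, put $\sigma_3=\sigma_2$. Otherwise, let $\sigma_3$ be the first round $t\ge\sigma_2$ such that the state is not accurate, or two ordinary actions had a duel in one of the rounds $\sigma_2,\dots,t-1$. For $\sigma_2\le t<\sigma_3$, the state is accurate and sparse, and all $w_k\ge32$.

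**Lemma A.7.** *We have $p_b\ge1-1/A$ for $\sigma_2\le t<\sigma_3$, and w.h.p. $\sigma_3>T_-$.*

**Proof.** Let $\tau=1-q-2\zeta\in[\gamma/2,1/2)$. Every ordinary $j$ has $\tau\le X(b,j)-2\zeta$. If $j\ne c$, then (C2) also gives $1-\tau\le X(b,j)-2\zeta$. So in an accurate state with $n_j\ge n_0$, (4) gives

$$\mathbb P_t(\theta_{bj}\le\tau)\le e^{-2\zeta^2n_j},\qquad\text{and, if }j\ne c,\quad\mathbb P_t(\theta_{jb}>\tau)\le e^{-2\zeta^2n_j}.\tag{11}$$

Fix a round with $\sigma_2\le t<\sigma_3$. For ordinary $k$, define

$$U_k=(1-\theta_{bk})^A\,\mathbf 1\{\theta_{bk}\le\tau\},\qquad\delta_k=\mathbb E_tU_k.$$

By (5), $\mathbb P_t(\theta_{bk}\le x)\le(L^2x)^{33}$ for all $x>0$. Hence

$$\delta_k\le\mathbb E_te^{-A\theta_{bk}}\le\int_0^\infty Ae^{-Ax}(L^2x)^{33}dx\le A^{-32}.$$

Combining this with (11), and noting that $e^{-2\zeta^2n}\ge A^{-4}$ for $n<n_0$, we get

$$\delta_k\le\min\big(A^{-32},\,e^{-2\zeta^2n_k}\big).\tag{12}$$

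Let $k^*$ be the first maximizer of $\delta_k$, and let $\delta=\delta_{k^*}$.

We split the selection of an ordinary action into two cases. Let $\ell$ be the probability that a sample selects an ordinary action and has $m_b\le\tau$. This requires $\theta_{bk}\le\min(m_j^{\{b\}},\tau)$ for some ordinary $j,k$. By (8),

$$\ell\le A^2\max_k\mathbb E_tU_k^{1-\eta}\le A^2\min\big(\delta^{1-\eta},\,2^{\eta A}\delta\big).\tag{13}$$

The last step uses Jensen's inequality, and the fact that $U_k$ is either zero or at least $2^{-A}$. Let $h_j$ be the probability that a sample selects the ordinary action $j$ and has $m_b>\tau$. Then

$$h_j\le\xi\,\mathbb P_t(\theta_{jb}>\tau),\qquad\xi=(1-\tau)^{(1-\eta)A}.\tag{14}$$

Thus $1-p_b\le\ell+A\xi\le1/A$, which is the first claim.

Let $g=2p_bp_{k^*}$ be the probability of a duel between $b$ and $k^*$. If $\theta_{bk}\le\tau$, then $\theta_{bk}<1-\bar m$ and $1-\bar m\ge(1-x_+)(1-\theta_{bk})$. So (9) gives

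$$g\ge A^{-2}\,\mathbb E_tU_{k^*}^{1+\eta}\ge A^{-2}\max\big(\delta^{1+\eta},\,2^{-\eta A}\delta\big).$$

Comparing with (13), and using $3\eta\le1/2$,

$$\ell^2\le A^6\delta^{1/2}g,\qquad\ell\le A^44^{\eta A}g.\tag{15}$$

In a duel between two ordinary actions, at least one is different from $c$. The probability of such a duel is therefore at most

$$\ell^2+2A\xi\Big(\ell+\sum_{j\notin\{b,c\}}h_j\Big).\tag{16}$$

We now sum (16) over the rounds with $\sigma_2\le t<\sigma_3$ and $t\le T_-$, and take expectations. In such a sum, $g$ may be replaced by the indicator of a duel between $b$ and $k^*$. Each value of the pair $(k^*,n_{k^*})$ occurs in at most one of these duels. So (12) and (15) give

$$\mathbb E\sum_t\ell^2\le A^7\sum_{n\ge0}\big(A^{-32}e^{-2\zeta^2n}\big)^{1/4}=O(1/A).$$

Let $\bar n=\lceil2\zeta^{-2}\log(AT_-)\rceil\ge n_0$. By (15), rounds with $n_{k^*}<\bar n$ contribute at most $A^54^{\eta A}\bar n$ to $\mathbb E\sum_t\ell$. Each other round has $\ell\le A^2\delta^{1/2}\le T_-^{-2}$, so these rounds contribute at most $1$ in total.

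Similarly, for $j\notin\{b,c\}$ we have $h_j\le p_j\le2p_bp_j$, which is the probability that $n_j$ increases. So rounds with $n_j<\bar n$ contribute at most $\bar n$ to $\mathbb E\sum_th_j$. By (11) and (14), the other rounds contribute at most $1$.

Since $\eta=o(1)$, we have $4^{\eta A}=e^{o(A)}$, and (2) gives $\xi\le e^{o(A)}q^{(1-\epsilon/2)A}$. The probability that two ordinary actions have a duel in these rounds is thus at most

$$O(1/A)+e^{o(A)}\,q^{(1-\epsilon/2)A}\log T_-=O(1/A)+e^{o(A)}q^{\epsilon A/2}.$$

This tends to zero because $q\le1-\gamma$. Since w.h.p. the conclusion of Lemma A.6 holds and all states are accurate, w.h.p. $\sigma_3>T_-$. ∎

Now we finish the proof of Theorem 4.1. By Lemma A.6, $O(A^2/L)$ rounds before $\sigma_2$ have $(I_t,J_t)\ne(b,b)$. By Lemmas A.7 and A.2, for every $T\le T_-$ there are at most $4T/A+L^2$ further such rounds up to time $T$. Each round with $(I_t,J_t)=(b,b)$ has regret $q-1/2$, and every round has regret in $[0,1/2]$. ∎

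### A.3 Proof of Theorem 4.2

Both upper bounds use the following lemma.

**Lemma A.8.** *Assume (C1), and let $\pi\in(0,1]$ be deterministic. If w.h.p. $p_t(c)\ge\pi$ for all $t$, then w.h.p. $p_t(c)\ge1-1/A$ for all $t\ge e^{10A/\pi}$.*

**Proof.** Suppose that $j\ne c$ meets $c$ fewer than $A$ times in the first $T$ rounds, and let $P=\sum_{t\le T}p_t(j)$. They meet with probability at least $2\pi p_t(j)$ in round $t$, so Lemma A.2 gives $P\le2A/\pi$. Applying Lemma A.2 again gives $N_j\le4P+L^2\le9A/\pi$ throughout these rounds. By (3), $P\ge T\,2^{-10A/\pi}$. Hence

$$T\le(2A/\pi)\,2^{10A/\pi}<e^{10A/\pi}-1.$$

So for $t\ge e^{10A/\pi}$, every $j\ne c$ has $n_{cj}\ge A\ge n_0$. Then (4) and (C1) give $p_t(c)\ge\mathbb P_t(m_c>1/2)\ge1-A^{-3}$. ∎

For $j\ne c$, consider the outcome sequence of the pair $\{c,j\}$. Let $d_j\ge0$ be the largest excess of losses of $c$ over wins of $c$ in any prefix. By the gambler's ruin formula,

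$$\mathbb P(d_j\ge k)=\Big(\frac{1-X(c,j)}{X(c,j)}\Big)^k,\qquad\mathbb E\,d_j=\frac{1-X(c,j)}{2X(c,j)-1}\le\frac1{4\gamma}-\frac12.\tag{17}$$

The $d_j$ are independent with bounded variances, and $\gamma\le1/4$. So w.h.p. $A+\sum_jd_j\le A/(2\gamma)$. By Lemma A.1(iv), for all $t$,

$$p_t(c)\ge\mathbb P_t(m_c>1/2)\ge2^{-A-\sum_jd_j}\ge2^{-A/(2\gamma)}.$$

Apply Lemma A.8 with $\pi=2^{-A/(2\gamma)}$, noting that $10A/\pi\le2^{A/\gamma}$. ∎

### A.4 Proof of Theorem 4.3

Let $x=1-q+2\zeta\in[\gamma,1/2]$. Action $c$ is selected when the following three events all occur:

$$E_1=\{\theta_{bc}<x\},\qquad E_2=\big\{m_c^{\{b\}}>x\big\},\qquad E_3=\big\{m_j^{\{c\}}\le x\text{ for all }j\notin\{b,c\}\big\}.$$

They depend on disjoint sets of pairs, so they are independent under $\mathbb P_t$. We bound their probabilities from below, w.h.p. for all $t$ at once.

*The event $E_1$.* If $n_{bc}\ge n_0$, then (4) applied to $\theta_{cb}$ gives $\mathbb P_t(E_1)\ge1/2$. Otherwise Lemma A.1(i) gives $\mathbb P_t(E_1)\ge\gamma^{n_0+1}$. In both cases, $\mathbb P_t(E_1)\ge A^{-C}$.

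*The event $E_2$.* For $j\notin\{b,c\}$, let $a_j=1$ if $c$ loses more than a $1/7$ fraction of some nonempty prefix of the outcome sequence of $\{c,j\}$. Let $a_j=0$ otherwise, and put $V_j=\frac12+\frac12a_j+d_j$. We claim that, at all times after the first duel of $c$ and $j$,

$$\mathbb P_t(\theta_{cj}>x)\ge(1-x)^{V_j}.\tag{18}$$

If $a_j=1$, this is Lemma A.1(iv). If $a_j=0$, the wins $w$ and losses $l$ of $c$ against $j$ satisfy $w\ge\max(1,6l)$. Then $\binom{w+l+1}{l}\le2^{w-1}$. This is clear for $l=0$, and for $l\ge1$ it follows from

$$\binom{w+l+1}{l}\le\Big(\frac43\Big)^{w+1}4^l\le2^{w-1}\cdot\frac83\Big(\frac{256}{729}\Big)^l.$$

Lemma A.1(ii) now gives $\mathbb P_t(\theta_{cj}\le x)\le2^{w-1}x^{w+1}\le x/2$. Since $1-x/2\ge(1-x)^{1/2}$, (18) follows.

The running averages of an i.i.d. sequence form a reversed martingale, so the maximal inequality gives $\mathbb P(a_j=1)\le7\cdot0.1$. By (17), $\mathbb E\,d_j\le1/8$. Hence $\mathbb EV_j\le0.975$.

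List the actions $j_1,j_2,\dots$ outside $\{b,c\}$ in the order in which they first meet $c$, and reveal the whole outcome sequence of $\{c,j_k\}$ at that first meeting. The algorithm has not used this sequence before. It therefore has its original distribution, given $j_k$ and everything revealed earlier. So $\sum_{i\le k}(V_{j_i}-1)$ is a supermartingale in $k$, with at most $A$ steps of bounded second moment. By Doob's inequality, w.h.p. it never exceeds $A^{2/3}$. Entries that have not been observed exceed $x$ with probability $1-x$. So (18) and (2) give, for all $t$,

$$\mathbb P_t(E_2)\ge(1-x)^{A+A^{2/3}}\ge q^{(1+\epsilon/2)(A+A^{2/3})}.$$

*The event $E_3$.* By Lemmas A.6 and A.7, w.h.p. the state is sparse for all $t\le T_-$. For these $t$, (8) gives $\mathbb P_t(E_3)\ge1-A(1-x)^{(1-\eta)A}\ge1/2$.

During Phase 3, an ordinary $j$ with $n_j<n_0$ has $N_j\le A$. By (3), it meets $b$ with probability at least $4^{-A}$ in each such round. By Lemma A.2, all ordinary $j$ therefore have $n_j\ge n_0$ by round $\sigma_2+5^A<T_-$. From then on, (11) and $x>\tau$ give

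$$\mathbb P_t(E_3)\ge1-\sum_{j\notin\{b,c\}}\mathbb P_t(\theta_{jb}>\tau)\ge1-A^{-3}.$$

Multiplying the three bounds, w.h.p. $p_t(c)\ge\pi=q^{(1+3\epsilon/4)A}$ for all $t$. Since $10A/\pi\le q^{-(1+\epsilon)A}$, Lemma A.8 completes the proof. ∎

### A.5 Proof of Theorem 4.4

For (a), take the matrix of Section 5.1 and $T=\lfloor T_-\rfloor$. The regret is nonnegative, so by Theorem 4.1 its mean and median are both at least $\frac12(q-\frac12)T$. Hence $f(A)\ge\frac12(q-\frac12)T^{1-\rho}$, and

$$\liminf_{A\to\infty}\frac{\log\log f(A)}A\ge(1-\epsilon)\log\frac1q.$$

Now let $\epsilon\to0$ and $q\to1/2$.

For (b), fix $b$ and $c$. Consider the matrices with $X(c,j)\in[0.6,0.7]$ for $j\ne c$, with $X(b,j)\in[0.9,1]$ for $j\notin\{b,c\}$, and with all entries among the other actions in $[0.3,0.7]$. This set has prior probability at least $10^{-A(A-1)/2}$. For large $A$, each of its members is a $(0.1,11)$-trap with $0.6\le q\le0.7$.

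Choose $\epsilon$ with $(1/0.7)^{1-\epsilon}\ge1.4$. By Theorem 4.1, each of these matrices has expected regret at least $0.09\,T$ for $A^2\le T\le\exp(1.4^A)$. All other matrices with a Condorcet winner have nonnegative regret. The expectation in (b) is therefore at least $0.09\cdot10^{-A(A-1)/2}\,T\ge10^{-A^2}T$. ∎
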